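# A SQUARED SMOOTHING NEWTON METHOD THAT SOLVES RANDOM LINEAR PROGRAMS IN POLYLOGARITHMICALLY MANY STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs with $n$ variables and $m$ Gaussian equality constraints in Todd's model. The data are generated from a primal-dual pair with entries in $[\theta,1]$, which is unknown to the algorithm, and $\theta n\le m\le(1-\theta)n$. We show that a squared smoothing Newton method with rescaling and clipping finds the optimal basis, in exact arithmetic, after solving an expected number $O(\log^4 n)$ of linear systems. The constant depends only on $\theta$. The earlier average-case bounds known to us for Newton-type methods on this model are at least of order $\sqrt n$. The proof compares a point of the central path with a Gaussian vector, and deduces that, with high probability, every coordinate moves at polylogarithmic relative speed on the part of the path that the method follows.

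**Key words.** Smoothing Newton method, linear programming, central path, average-case complexity, random subspace.

**AMS subject classifications.** 90C05, 90C33, 65K05, 68Q25, 60D05.

## 1. Introduction.

### 1.1. Motivation.

Let $A\in\mathbb R^{m\times n}$, and consider the linear program (LP) and its dual

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1.1}$$

Putting $x=(|w|+w)/2$ and $s=(|w|-w)/2$ turns the optimality conditions into a nonsmooth equation. A squared smoothing Newton method replaces $|w|$ by the componentwise function $\Phi(\varepsilon,w):=(\varepsilon^2+w^2)^{1/2}$. It then applies Newton's method to

$$A\,\frac{\Phi(\varepsilon,w)+w}{2}=b,\qquad A^Ty+\frac{\Phi(\varepsilon,w)-w}{2}=c\tag{1.2}$$

while $\varepsilon\downarrow0$. The solution of (1.2) is $w=x(\mu)-s(\mu)$, where $(x(\mu),s(\mu))$ is the point of the central path with parameter $\mu=\varepsilon^2/4$.

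This smoothing goes back to Smale [19] and Chen and Harker [6]. Sun, Sun and Qi [20] treated symmetric block-diagonal matrices, of which (1.2) is the case of $1\times1$ blocks. They proved that $\Phi$ is strongly semismooth and obtained quadratic convergence at regular solutions. Chan and Sun [5] removed strict complementarity for nondegenerate semidefinite programs. Such theorems describe the last few iterations, and leave open how many come before. A polynomial worst-case bound for a smoothing Newton method was given by Dai, Diao, Liu and Zhang [9]. The classical bound for interior-point methods is $O(\sqrt n)$ iterations for each halving of $\mu$.

In practice both kinds of method need few iterations, and the number grows very slowly with $n$. Since linear programming is P-complete [11], a polylogarithmic worst-case bound is not to be expected. The natural question is whether such a bound holds on average. The usual setting is Todd's model [22]:

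$$A_{ij}\ \text{independent standard normal},\qquad b=Ax^0,\qquad c=A^Ty^0+s^0 .\tag{1.3}$$

Here $x^0,y^0,s^0$ are fixed vectors. We assume throughout that, for some $\theta\in(0,1/2]$,

$$x^0,s^0\in[\theta,1]^n,\qquad \theta n\le m\le(1-\theta)n .\tag{1.4}$$

This includes the much studied case in which $x^0$ and $s^0$ are vectors of ones.

Mizuno, Todd and Ye [16] showed that $O(\log n)$ iterations for each halving of $\mu$ would suffice if the scaled null space of $A$ were uniformly distributed at every iteration. That hypothesis is a heuristic, because the iterates depend on $A$. The rigorous analyses of interior-point methods on variants of (1.3) [3, 13, 24], and the smoothed analysis in [12], bound the accuracy at which a method may stop. They keep the worst-case rate of progress, so their bounds are at least of order $\sqrt n$. Xiong [23] proved a polynomial bound for a first-order method on a planted version of the model.

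In this paper we prove a polylogarithmic bound. Under (1.3) and (1.4), Algorithm 4.2 returns the exact optimal solution after solving an expected number

$$O(\log^4 n)$$

of linear systems of order $m$ (Theorem 5.2). The constant depends only on $\theta$, and arithmetic is exact. The algorithm sees only $(A,b,c)$. It differs from the method of [20] in that it rescales the variables and clips each step to a box.

The main step concerns the relative velocity of the central path,

$$p(\mu):=\frac{d\log x(\mu)}{d\log\mu}.\tag{1.5}$$

The general bound is $\|p(\mu)\|_\infty\le\sqrt n$. We show that, for fixed $\kappa>0$ and large $n$, with probability at least $1-n^{-\kappa}$,

$$\|p(\mu)\|_\infty\le C\log^2n\qquad\text{whenever}\quad n^{-\kappa}\le\mu\le 1/(C\log n),$$

where $C$ depends on $\theta$ and $\kappa$ (Theorem 3.5). The smoothing formulation turns this into an iteration bound. Its iterates need not satisfy the linear constraints, so they can be clipped at no cost.

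Several ingredients have precedents. The change of variables in §2 is of Kac–Rice type [4] and is related to the integral geometry used in [2]. Gaussian descriptions of solutions of random convex programs are familiar from [21]. Here we need error probabilities that are small enough to control single coordinates at all relevant scales of $\mu$. Sign invariance is classical in the probabilistic analysis of LP [1, 10]. Newton steps confined to a box appear in [7], and multiplicative updates of a scaling vector in [17]. The recent preprint [25] also uses Smale's parametrization. It needs only logarithmically many recenterings, each of which solves a nonlinear fixed-point equation. Our count includes every linear solve in every inner loop, even those that reuse a factorization.

### 1.2. Notation and organization of the paper.

Products, quotients and functions of vectors are taken componentwise. The vector of ones is $\mathbf 1$, and $X:=\operatorname{diag}(x)$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $d:=n-m$ and $\mathcal N:=\ker A$. Under (1.3), $\mathcal N$ is a uniformly distributed subspace of dimension $d$. The letter $C$ denotes positive constants that depend only on $\theta$ and may change from line to line. The letter $K$ denotes one sufficiently large absolute constant.

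Besides the Chernoff and Hoeffding bounds, we use three published results.

(F1) [15] If $g_l$ are independent standard normal and $a_l\ge0$, then $\sum a_lg_l^2\le2\sum a_l+3t\max a_l$ except with probability $e^{-t}$. Also, $k/2\le\chi^2_k\le2k$ except with probability $2e^{-k/16}$.

(F2) [18] If $\sigma$ is a vector of independent random signs and $M$ is a square matrix, then $|\sigma^TM\sigma-\operatorname{tr}M|\le C_*(\sqrt t\|M\|_F+t\|M\|)$ except with probability $2e^{-t}$. Here $C_*$ is absolute.

(F3) (Kashin's theorem [14].) Except with probability $e^{-n/C}$, every $h$ in a uniformly distributed subspace of $\mathbb R^n$ of dimension at most $(1-\theta)n$ satisfies $\|h\|\le C\|h\|_1/\sqrt n$.

In §2 we compare a point of the central path with a Gaussian vector. The bound on $p(\mu)$ is proved in §3. The method is described in §4 and applied to random LPs in §5. Some final remarks are made in §6.

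## 2. The distribution of a point on the central path.

The pair $(x(\mu),s(\mu))$ is the unique positive solution of

$$x\in x^0+\mathcal N,\qquad s\in s^0+\mathcal N^\perp,\qquad xs=\mu\mathbf 1 .\tag{2.1}$$

It depends smoothly on $(x^0,s^0,\mu)$. For $x>0$, let $P(x)$ be the orthogonal projector onto $X^{-1}\mathcal N$, and let $Q(x):=I-P(x)$.

**LEMMA 2.1.** *Let $(x,s)$ solve (2.1).*

(a) *If $\bar x\in x^0+\mathcal N$ and $\bar s\in s^0+\mathcal N^\perp$, then $x^T\bar s+\bar x^Ts=n\mu+\bar x^T\bar s$.*

(b) *If $(x^0,s^0,\mu)$ varies differentiably, then*
$$\dot x/x=P(x)\big((\dot\mu/\mu)\mathbf 1-\dot s^0/s\big)+Q(x)(\dot x^0/x).$$
*In particular, $p(\mu)=P(x(\mu))\mathbf 1$ and $\|p(\mu)\|\le\sqrt n$.*

(c) *For every $x'>0$, $\|P(x)-P(x')\|\le\|\log x-\log x'\|_\infty$.*

*Proof.* Part (a) restates $(x-\bar x)^T(s-\bar s)=0$. For (b), the vector $(\dot x-\dot x^0)/x$ lies in the range of $P(x)$, the vector $(\dot s-\dot s^0)/s$ lies in the range of $Q(x)$, and $\dot x/x+\dot s/s=(\dot\mu/\mu)\mathbf 1$. For (c), move $\log x$ along a segment with velocity $h$, and let $H=\operatorname{diag}(h)$. Then $\dot P=-QHP-PHQ$, which has norm at most $\|h\|_\infty$. □

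By (a), if $x^0,s^0\in[\theta,2]^n$ and $\mu\le1$, then

$$\|x\|_1+\|s\|_1\le5n/\theta .\tag{2.2}$$

In the rest of this section and in §3 we fix $L$ and $\mu$ with

$$C_0\log n\le L\le\sqrt n,\qquad e^{-L}\le\mu\le1/L .\tag{2.3}$$

The constant $C_0=C_0(\theta)$ is chosen last and is large. No other constant in these two sections depends on it. In particular, $n$ and $L$ are large.

We first perturb the data so that they have a density. Let $\nu:=e^{-2L}$. Choose $\tilde x^0$ and $\tilde s^0$ uniformly from the cubes $x^0+[0,\nu]^n$ and $s^0+[0,\nu]^n$, independently of each other and of $A$. Let $(x,s)$ solve (2.1) with these data, while $x(\mu)$ continues to denote the unperturbed point. Along the segment joining the two sets of data, (2.2) bounds $1/x_j=s_j/\mu$ and $1/s_j=x_j/\mu$ by $5n/(\theta\mu)$. Hence Lemma 2.1(b) gives

$$\|\log x-\log x(\mu)\|\le 10n^{3/2}\nu/(\theta\mu)\le1/n .\tag{2.4}$$

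Put $u:=x-\tilde x^0\in\mathcal N$ and $v:=s-\tilde s^0\in\mathcal N^\perp$.

**LEMMA 2.2.** *Except with probability $e^{-n/C}$,*

$$\sqrt n/C\le\|u\|,\ \|v\|\le C\sqrt n .\tag{2.5}$$

*Proof.* The upper bounds follow from (2.2) and (F3), applied to $\mathcal N$ and $\mathcal N^\perp$.

Let $0<\delta\le\theta/2$, and fix an index set $T$ with $|T|\le\delta n$. Restricting the vectors of $\mathcal N^\perp$ to $T^c$ gives a uniformly distributed subspace of $\mathbb R^{T^c}$ of codimension at least $\theta n/2$. By (F1), its distance from $\tilde s^0_{T^c}$ is at least $\sqrt n/C'$ except with probability $e^{-n/C'}$, where $C'$ does not depend on $\delta$. For a small enough $\delta=\delta(\theta)$, a union bound gives this for all such $T$ at once, except with probability $e^{-n/(2C')}$. On that event, $\|s_{T^c}\|\ge\sqrt n/C'$ for all such $T$.

If $\|u\|^2<\delta\theta^2n/4$, then $T:=\{j:x_j<\theta/2\}$ has at most $\delta n$ elements. But $\|s_{T^c}\|\le2\mu\sqrt n/\theta$, which is smaller than $\sqrt n/C'$ by (2.3). This is a contradiction. The lower bound on $\|v\|$ follows by symmetry. □

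For nonzero orthogonal vectors $u,v$, let $\mathbb Q_{u,v}$ be the uniform distribution on the $d$-dimensional subspaces that contain $u$ and are orthogonal to $v$. For an index set $B$ with $|B|=m$, let $\Delta_B(\mathcal N)$ be the absolute value of the minor with rows $B$ of an orthonormal basis of $\mathcal N^\perp$.

**LEMMA 2.3.** *Under $\mathbb Q_{u,v}$, we have $(\mathbb E\Delta_B^4)^{1/2}\le n^2\binom nm^{-1}$.*

*Proof.* An orthonormal basis of $\mathcal N^\perp$ is $[v/\|v\|,\,U]$, where $U$ is a uniformly distributed orthonormal $(m-1)$-frame in $\{u,v\}^\perp$. Choose an orthonormal basis of $\mathbb R^B$ whose last $m-1$ vectors are orthogonal to $v$, and let $E$ be the matrix of those vectors. Then $\Delta_B\le|\det E^TU|$.

Projecting the columns of $E$ onto $\{u,v\}^\perp$ does not change $E^TU$ and does not increase the volume they span. Thus $\Delta_B$ is stochastically dominated by the absolute value $\Delta$ of a maximal minor of a uniform orthonormal $(m-1)$-frame in $\mathbb R^{n-2}$.

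Let $\Gamma$ be an $(m-1)\times(n-2)$ Gaussian matrix, and let $\Gamma_1$ be its first square block. Then $\Delta^2$ is distributed as $\det(\Gamma_1)^2/\det(\Gamma\Gamma^T)$, and this ratio is independent of $\Gamma\Gamma^T$. Both determinants are products of independent chi-square variables. Therefore

$$\mathbb E\Delta^4=\prod_{i=1}^{m-1}\frac{i(i+2)}{(d-1+i)(d+1+i)}\le\frac{m(m+1)}2\binom{n-2}{m-1}^{-2}.$$

Finally, $\binom nm\le n\binom{n-2}{m-1}$. □

Call a quadruple $(x,s,u,v)$ *admissible* if $x,s>0$, $xs=\mu\mathbf 1$, $u^Tv=0$, the vectors $x-u$ and $s-v$ lie in the two cubes above, and (2.5) holds. For $\omega\in[0,1]^n$, define

$$q(\omega):=\sum_{|B|=m}\ \prod_{j\in B}\omega_j\prod_{j\notin B}(1-\omega_j).$$

This is the probability that independent Bernoulli variables with means $\omega_j$ add up to $m$.

For $\alpha,\beta>0$, let $z$ be Gaussian with mean $\alpha x^0-\beta s^0$ and covariance $I$. Let $(x_z,s_z)$ be the positive solution of $\alpha x-\beta s=z$, $xs=\mu\mathbf 1$. Put $\omega_z:=\alpha x_z/(\alpha x_z+\beta s_z)$.

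**PROPOSITION 2.4.** *Let $\mathcal B$ be a Borel set of tuples $(x,s,u,v,\mathcal N)$. Let $\psi\ge0$ be a Borel function such that*
$$\mathbb Q_{u,v}\{\mathcal N:(x,s,u,v,\mathcal N)\in\mathcal B\}\le\psi(x,s)^2$$
*for all admissible quadruples. Then*

$$\Pr\{(2.5)\text{ holds and }(x,s,u,v,\mathcal N)\in\mathcal B\}\le e^{3L}\sup_{1/C\le\alpha,\beta\le C}\mathbb E\,[\,q(\omega_z)\,\psi(x_z,s_z)\,].\tag{2.6}$$

*Proof.* Parametrize the positive solutions of $xs=\mu\mathbf 1$ by $w=x-s\in\mathbb R^n$. With $\omega:=x/(x+s)$, we have $\partial x_j/\partial w_j=\omega_j$ and $\partial s_j/\partial w_j=\omega_j-1$.

For fixed $\mathcal N$, consider the map $(w,u,v)\mapsto(x-u,s-v)$ on $\mathbb R^n\times\mathcal N\times\mathcal N^\perp$. It is injective, because $(x-x')^T(s-s')<0$ for $w\ne w'$. Its range contains the two cubes. Let $U_1$ and $U_2$ be orthonormal bases of $\mathcal N^\perp$ and $\mathcal N$. The absolute Jacobian of the map is

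$$\left|\det\begin{bmatrix}U_1^T\operatorname{diag}(\omega)\\ U_2^T\operatorname{diag}(\mathbf 1-\omega)\end{bmatrix}\right|\le\sum_{|B|=m}\Delta_B(\mathcal N)^2\prod_{j\in B}\omega_j\prod_{j\notin B}(1-\omega_j).\tag{2.7}$$

Here we used Laplace's expansion and the fact that complementary minors of an orthogonal matrix have equal absolute values.

Next consider the measure on triples $(\mathcal N,u,v)$ in which $\mathcal N$ is uniform and $(u,v)$ has Lebesgue measure on $\mathcal N\times\mathcal N^\perp$. It is invariant under the orthogonal group, which acts transitively on the triples with given positive $\|u\|$ and $\|v\|$. Comparing radial densities, we see that it equals

$$\gamma\,\|u\|^{1-m}\|v\|^{1-d}\,\delta(u^Tv)\,\mathrm du\,\mathrm dv\,\mathbb Q_{u,v}(\mathrm d\mathcal N),\qquad\gamma:=\frac{\varsigma_m\varsigma_d}{\varsigma_n\varsigma_{n-1}} .$$

In this formula $\varsigma_k$ is the area of the unit sphere in $\mathbb R^k$, and $\delta(u^Tv)\,\mathrm dv$ is $\|u\|^{-1}$ times Lebesgue measure on $u^\perp$.

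We now change variables in the left side of (2.6). The density of $(\tilde x^0,\tilde s^0)$ is $\nu^{-2n}$ on the product of the cubes. By the Cauchy–Schwarz and Minkowski inequalities, (2.7) and Lemma 2.3, the integral over $\mathcal N$ is at most $n^2\binom nm^{-1}q(\omega)\psi(x,s)$.

Let $\bar u:=x-x^0$ and $\bar v:=s-s^0$, which are functions of $w$. For an admissible quadruple they are within $\nu\sqrt n$ of $u$ and $v$. Hence

$$\|u\|^{1-m}\|v\|^{1-d}\le Cn\,\|\bar u\|^{-m}\|\bar v\|^{-d},\qquad|\bar u^T\bar v|\le1 .$$

For fixed $u$, the integral of $\nu^{-n}\delta(u^Tv)\,\mathrm dv$ over a cube of side $\nu$ is a value of the density of $u^Tv$ for $v$ uniform in that cube. It is therefore at most $1/(\nu\|u\|_\infty)\le C/\nu$. By Stirling's formula,

$$\gamma\binom nm^{-1}\le n^C(2\pi e)^{-n/2}m^{m/2}d^{d/2}.$$

So the left side of (2.6) is at most

$$\frac{n^C}{\nu}\,(2\pi e)^{-n/2}\int_{\mathcal W}\Big(\frac{\sqrt m}{\|\bar u\|}\Big)^m\Big(\frac{\sqrt d}{\|\bar v\|}\Big)^dq(\omega)\,\psi(x,s)\,\mathrm dw,\tag{2.8}$$

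where $\mathcal W$ is the set of those $w$ that occur in an admissible quadruple.

Divide $\mathcal W$ into at most $Cn^2$ parts. On each part, for some fixed $\alpha,\beta\in[1/C,C]$,

$$\alpha\le\sqrt m/\|\bar u\|\le(1+1/n)\alpha,\qquad\beta\le\sqrt d/\|\bar v\|\le(1+1/n)\beta .$$

The product of the two powers in (2.8) is then at most $e\,\alpha^m\beta^d$. Substitute $z=\alpha x-\beta s$. We have $\mathrm dz_j/\mathrm dw_j=\alpha\omega_j+\beta(1-\omega_j)$, and $(\omega_z)_j$ is $\alpha\omega_j$ divided by this derivative. Consequently

$$\alpha^m\beta^dq(\omega)\,\mathrm dw=q(\omega_z)\,\mathrm dz .$$

Moreover,

$$\|z-(\alpha x^0-\beta s^0)\|^2=\|\alpha\bar u-\beta\bar v\|^2\le m+d+2\alpha\beta\le n+C.$$

Thus the Gaussian density at $z$ is at least $(2\pi e)^{-n/2}/C$. Summing over the parts and using $n^C/\nu\le e^{3L}$ proves (2.6). □

We use this comparison to describe the coordinates of $(x,s)$. Put

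$$\rho:=\sqrt\mu+L/n,\qquad r_j:=x_j+s_j+\rho .$$

By (2.3), $\rho$ is small and $n\rho\ge L$. Roughly speaking, $n\rho$ is the number of indices whose membership in the optimal basis is still undecided.

**DEFINITION 2.5.** *Let $C_1\ge1$ be the constant provided by Lemma 2.6. A positive pair with $xs=\mu\mathbf 1$ is* typical *if the following conditions hold.*

(T1) $\max_jr_j\le C_1\sqrt L$.

(T2) $\#\{j:r_j\le t\}\le C_1nt$ *for all* $t>0$.

(T3) *The sets $I_s:=\{j:s_j\le C_1\rho\}$ and $I_x:=\{j:x_j\le C_1\rho\}$ satisfy $|I_s|\ge m+Kn\rho$ and $|I_x|\ge d+Kn\rho$.*

Since $r_j\ge\rho\ge1/n$, summing (T2) over dyadic ranges gives

$$\sum_j\frac1{r_j}\le Cn\log n,\qquad\sum_j\frac{\rho^2}{r_j^2}\le Cn\rho .\tag{2.9}$$

For $j\in I_s$ we have $s_j\le C\rho^2/r_j$. This is clear if $x_j\le\rho$, and otherwise it follows from $s_j=\mu/x_j\le\rho^2/x_j$. By (2.9) and symmetry,

$$\sum_{j\in I_s}s_j^2\le Cn\rho^3,\qquad\sum_{j\in I_x}x_j^2\le Cn\rho^3 .\tag{2.10}$$

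**LEMMA 2.6.** *There is $C_1=C_1(\theta)$ such that, for all $\alpha,\beta$ in the range of (2.6),*
$$\mathbb E\,[\,q(\omega_z)\,;\ (x_z,s_z)\text{ is not typical}\,]\le e^{-6L}.$$

*Proof.* The $z_j$ are independent, with unit variance and means bounded by $C$. Since $\alpha x_j+\beta s_j=(z_j^2+4\alpha\beta\mu)^{1/2}$, the number $r_j$ is within a constant factor of $|z_j|+\rho$. Thus (T1) holds except with probability $2ne^{-8L}$.

For $t\ge L/n$, the Chernoff bound gives $\#\{j:|z_j|\le t\}\le10nt$ except with probability $e^{-10L}$. A union bound over dyadic values of $t$ gives (T2).

Suppose that (T2) holds, and write $\omega=\omega_z$. Then

$$\sum_j\min\{\omega_j,1-\omega_j\}\le2\sum_j\frac{\alpha\beta\mu}{z_j^2+4\alpha\beta\mu}\le C\sum_j\frac{\rho^2}{r_j^2}\le Cn\rho .$$

The left side is the expected number of Bernoulli variables in the definition of $q(\omega)$ that differ from the indicator of $z_j>0$. By the Chernoff bound, either $q(\omega)\le e^{-10L}$ or

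$$|\#\{j:z_j>0\}-m|\le C'n\rho\tag{2.11}$$

for a suitable constant $C'$.

The density of each $z_j$ is at least $1/C$ on $[-1,1]$. Take $C''$ large, and note that $C''\rho\le1$ by (2.3). Except with probability $2e^{-10L}$, each of the intervals $[-C''\rho,0]$ and $(0,C''\rho]$ contains at least $(C'+K)n\rho$ of the $z_j$. Now $z_j\ge-C''\rho$ implies $s_j\le C\rho$, and $z_j\le C''\rho$ implies $x_j\le C\rho$. Together with (2.11), this gives (T3). Adding the error terms proves the lemma. □

## 3. The speed of the central path.

Until Theorem 3.5, fix an admissible quadruple $(x,s,u,v)$ for which $(x,s)$ is typical. We shall bound $P(x)\mathbf 1$ when $\mathcal N$ has distribution $\mathbb Q_{u,v}$.

Let $\mathcal N_0$ be a uniformly distributed subspace of dimension $d$. By invariance under the orthogonal maps that fix $u$ and $v$, the subspace

$$\mathcal N:=(\mathcal N_0\cap v^\perp)+\mathbb Ru$$

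has distribution $\mathbb Q_{u,v}$. Let $P_0$ be the orthogonal projector onto $\mathcal V_0:=X^{-1}\mathcal N_0$, and let $Q_0:=I-P_0$. Define

$$f:=v/s,\qquad g:=u/x,\qquad h:=P_0f/\|P_0f\|,\qquad h':=Q_0g/\|Q_0g\| .$$

The last two vectors are well defined almost surely.

**LEMMA 3.1.** *Almost surely,*

$$\|P(x)\mathbf 1\|_\infty\le\|P_0\mathbf 1\|_\infty+\big(|h^T\mathbf 1|+|h'^T\mathbf 1|\big)\big(\|h\|_\infty+\|h'\|_\infty\big).\tag{3.1}$$

*Proof.* We have $f^Tg=u^Tv/\mu=0$. The range of $P(x)$ is $(\mathcal V_0\cap f^\perp)+\mathbb Rg$, and its orthogonal complement is $(\mathcal V_0^\perp\cap g^\perp)+\mathbb Rf$. So there are scalars $\xi,\eta$ such that

$$P(x)\mathbf 1=a+\xi g,\quad Q(x)\mathbf 1=a'+\eta f,\qquad a\in\mathcal V_0\cap f^\perp,\quad a'\in\mathcal V_0^\perp\cap g^\perp .$$

It follows that $a=P_0(\mathbf 1-\xi g-\eta f)$ and $a'=Q_0(\mathbf 1-\xi g-\eta f)$. In particular,

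$$P(x)\mathbf 1=P_0\mathbf 1+\xi Q_0g-\eta P_0f .$$

Expand the identity $\eta f^Ta+\xi g^Ta'=0$. The mixed terms add up to $-\xi\eta f^Tg=0$, and we obtain

$$\eta^2\|P_0f\|^2+\xi^2\|Q_0g\|^2=\eta\|P_0f\|\,h^T\mathbf 1+\xi\|Q_0g\|\,h'^T\mathbf 1 .$$

Hence $|\eta|\,\|P_0f\|$ and $|\xi|\,\|Q_0g\|$ are both at most $|h^T\mathbf 1|+|h'^T\mathbf 1|$. This proves (3.1). □

The next lemma uses only the invariance of $P_0$ under changes of sign. We discard $O(L)$ directions, because a few large singular values may otherwise prevent concentration. Call an orthogonal projector $P'$ *large* if its range is a subspace of $\mathcal V_0$ of codimension at most $KL/2$ in $\mathcal V_0$. For such a projector, $P'_{jj}\le(P_0)_{jj}$.

**LEMMA 3.2.** *Let $a\in\mathbb R^n$ be fixed. Except with probability $e^{-11L}$, we have $\|P_0a\|_\infty\le C\sqrt L\|a\|_\infty$, and there is a large projector $P'$ such that*

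$$\|P_0a\|^2\ge\frac14\sum_jP'_{jj}a_j^2,\qquad|\mathbf 1^TP_0a|\le C\sqrt L\,\|P_0a\|+\sum_jP'_{jj}|a_j| .\tag{3.2}$$

*Proof.* Diagonal sign matrices commute with $X$ and preserve the distribution of $\mathcal N_0$. We may therefore write $P_0=\Sigma\bar P\Sigma$, where $\Sigma=\operatorname{diag}(\sigma)$ has independent random signs and is independent of the projector $\bar P$. Condition on $\bar P$, and let $M:=\bar P\operatorname{diag}(a)$. Then

$$P_0a=\Sigma M\sigma,\qquad\mathbf 1^TP_0a=\sigma^TM\sigma .$$

Each row of $M$ has norm at most $\|a\|_\infty$, so Hoeffding's inequality gives the first assertion.

Take a singular value decomposition $M=\sum_{i=1}^d\tau_i\,y_i\,\tilde y_i^T$, where $\tau_1\ge\dots\ge\tau_d\ge0$ and the $y_i$ form a basis of the range of $\bar P$. Let $k:=\lfloor KL/2\rfloor$, which is less than $d$, and put

$$\Pi:=\sum_{i\le k}y_iy_i^T,\qquad M':=(\bar P-\Pi)\operatorname{diag}(a),\qquad M'':=\sum_i\min\{\tau_i,\tau_k\}\,y_i\tilde y_i^T .$$

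These matrices satisfy

$$\|M\sigma\|\ge\|M''\sigma\|,\qquad\|M'\|_F\le\|M''\|_F,\qquad\|M'\|\le\|M''\|\le\|M''\|_F/\sqrt k .$$

Apply (F2) with $t=12L$ to $M''^TM''$, to $M'$ and to $\Pi$. Since $K$ is large, we obtain

$$\|M''\sigma\|\ge\tfrac12\|M''\|_F,\qquad|\sigma^TM'\sigma-\operatorname{tr}M'|\le C\sqrt L\|M''\|_F,\qquad\|\Pi\sigma\|\le C\sqrt L .$$

Now let $P':=\Sigma(\bar P-\Pi)\Sigma$. Then $\|M'\|_F^2=\sum_jP'_{jj}a_j^2$ and $\operatorname{tr}M'=\sum_jP'_{jj}a_j$. Both inequalities in (3.2) follow, the second from

$$\sigma^TM\sigma=(\Pi\sigma)^TM\sigma+\sigma^TM'\sigma .\qquad\square$$

**LEMMA 3.3.** *Except with probability $e^{-11L}$, the following statements hold.*

(a) $(P_0)_{jj}\le C\rho^2/x_j^2$ *for all $j$.*

(b) *Every large projector $P'$ satisfies $\sum_jP'_{jj}f_j^2\ge n/(C\rho^2)$.*

*Proof.* Write $\mathcal N_0=\ker A_0$, where $A_0$ is an $m\times n$ Gaussian matrix with columns $a_l$. Then $\mathcal V_0^\perp$ is the range of $XA_0^T$.

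(a) Fix $j$, and let $T:=I_x^c\cup\{j\}$. By (T3), $|T|\le m-Kn\rho+1$. Let $y$ be the solution of least norm of

$$a_j^Ty=1,\qquad a_l^Ty=0\quad(l\in T\setminus\{j\}).$$

Then $\|y\|^{-2}$ is the squared distance of $a_j$ from the span of the other columns in $T$. It is a chi-square variable with at least $Kn\rho\ge KL$ degrees of freedom. Hence $\|y\|^2\le2/(Kn\rho)$ except with probability $2e^{-KL/16}$.

The number $x_j^2(P_0)_{jj}$ is the squared distance from $\mathcal V_0^\perp$ of $x_j$ times the $j$th coordinate vector. Using $XA_0^Ty\in\mathcal V_0^\perp$, we get

$$x_j^2(P_0)_{jj}\le\sum_{l\notin T}x_l^2(a_l^Ty)^2 .$$

The columns in this sum are independent of $y$, and their indices belong to $I_x$. By (F1) and (2.10), except with probability $e^{-13L}$, the sum is at most $C\|y\|^2(n\rho^3+L\rho^2)\le C\rho^2$. A union bound over $j$ proves (a).

(b) Write $|I_s|=m+k$, so that $k\ge Kn\rho\ge KL$. The vectors of $\mathcal N_0$ supported on $I_s$ form a uniformly distributed $k$-dimensional subspace $\mathcal H$ of $\mathbb R^{I_s}$. By (F1), all diagonal entries of the projector onto $\mathcal H$ are at most $4k/m$, except with probability $4ne^{-KL/16}$. Assume that this is so.

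Let $P'$ be large, and let $\mathcal H'$ consist of those $t\in\mathcal H$ for which $t/x$ lies in the range of $P'$. Its dimension $k'$ is at least $k-KL/2\ge k/2$. Choose an orthonormal basis $t_1,\dots,t_{k'}$ of $\mathcal H'$ such that the vectors $t_i/x$ are mutually orthogonal. By (2.10),

$$\sum_i\|t_i/x\|^2\le\frac{4k}m\sum_{j\in I_s}\frac{s_j^2}{\mu^2}\le\frac{Ck\rho^3}{\mu^2}.$$

For $j\in I_s$ we have $s_j\le C_1\rho\le\theta/2$ and $s_j-v_j\ge\theta$. Thus $|f_j|/x_j=|v_j|/\mu\ge\theta/(2\mu)$. The inequality between the arithmetic and harmonic means now gives

$$\sum_jP'_{jj}f_j^2\ge\sum_i\frac{\|ft_i/x\|^2}{\|t_i/x\|^2}\ge\frac{\theta^2}{4\mu^2}\cdot\frac{k'^2}{\sum_i\|t_i/x\|^2}\ge\frac k{C\rho^3}\ge\frac n{C\rho^2}.\qquad\square$$

**PROPOSITION 3.4.** *If $(x,s,u,v)$ is admissible and $(x,s)$ is typical, then*
$$\mathbb Q_{u,v}\{\|P(x)\mathbf 1\|_\infty>CL\log n\}\le e^{-10L}.$$

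*Proof.* Apply Lemma 3.2 with $a=\mathbf 1$ and with $a=f$, and apply Lemma 3.3. We get $\|P_0\mathbf 1\|_\infty\le C\sqrt L$. We also get a large projector $P'$ for which, with $\Lambda:=(\sum_jP'_{jj}f_j^2)^{1/2}$,

$$2\|P_0f\|\ge\Lambda\ge\frac{\sqrt n}{C\rho},\qquad|h^T\mathbf 1|\le C\sqrt L+\frac2\Lambda\sum_jP'_{jj}|f_j| .\tag{3.3}$$

By admissibility, $|f_j|\le1+2/s_j$. If $j\notin I_s$, then $s_j>\rho$, so $x_j\le\rho$ and $r_j\le3s_j$. By (2.9), these indices contribute at most $Cn\log n$ to the sum in (3.3). If $j\in I_s$, then $r_j\le C(x_j+\rho)$, and Lemma 3.3(a) gives

$$P'_{jj}\le\min\{1,\,C\rho^2/x_j^2\}\le C\rho^2/r_j^2,\qquad|f_j|\le2/s_j=2x_j/\mu .\tag{3.4}$$

Suppose first that $\sqrt\mu\ge L/n$, so that $\rho^2\le4\mu$. By (3.4), $P'_{jj}|f_j|\le C/r_j$ on $I_s$. The whole sum in (3.3) is thus at most $Cn\log n$. By (T1), $\|f\|_\infty\le C\sqrt L/\rho^2$. Lemma 3.2 and (3.3) now give

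$$|h^T\mathbf 1|\le C\sqrt L+C\rho\sqrt n\log n,\qquad\|h\|_\infty\le\min\Big\{1,\frac{CL}{\rho\sqrt n}\Big\}.\tag{3.5}$$

Suppose next that $\sqrt\mu<L/n$, so that $n\rho\le2L$. By (3.4) and (2.9), $\sum_{j\in I_s}P'_{jj}\le CL$. The Cauchy–Schwarz inequality gives $\sum_{j\in I_s}P'_{jj}|f_j|\le C\sqrt L\Lambda$. Hence the first bound in (3.5) holds again. The second holds as well, because $\|h\|_\infty\le1$ and $L/(\rho\sqrt n)\ge\sqrt n/2$.

Interchanging $(x,u,\mathcal N_0,d)$ with $(s,v,\mathcal N_0^\perp,m)$ preserves all hypotheses and replaces $(P_0,f)$ by $(Q_0,g)$. So (3.5) also holds for $h'$. The product in (3.1) is therefore at most $C\sqrt L+CL\log n$. The total failure probability is at most $5e^{-11L}\le e^{-10L}$. □

We can now return to the unperturbed path.

**THEOREM 3.5.** *Assume (1.3) and (1.4). There are constants $C_0$ and $C$, depending only on $\theta$, with the following property. If $C_0\log n\le L\le\sqrt n$, then with probability at least $1-e^{-L}$,*

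$$\|x(\mu)\|_\infty+\|s(\mu)\|_\infty\le C\sqrt L,\qquad\|p(\mu)\|_\infty\le CL\log n\qquad\text{for all }\mu\in[e^{-L},1/L].$$

*Proof.* First fix $\mu$. Let $\mathcal B$ be the set of tuples for which $(x,s)$ is not typical or $\|P(x)\mathbf 1\|_\infty$ exceeds the bound of Proposition 3.4. In Proposition 2.4 we may take $\psi=e^{-5L}$ on typical pairs and $\psi=1$ on the others. By Lemmas 2.2 and 2.6, the perturbed point belongs to $\mathcal B$ with probability at most

$$e^{-n/C}+e^{3L}(e^{-5L}+e^{-6L})\le3e^{-2L}.$$

Now take a grid of at most $nL$ values of $\mu$, such that every $\log\mu$ in the given range is within $1/n$ of the logarithm of a grid value. With probability at least $1-3nLe^{-2L}\ge1-e^{-L}$, the event $\mathcal B$ occurs at no grid value.

Let $\mu$ be arbitrary in the range, and let $(x,s)$ be the perturbed point at the nearest grid value. By Lemma 2.1(b) and (2.4),

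$$\|\log x(\mu)-\log x\|\le2/\sqrt n .$$

The first bound of the theorem follows from (T1). The second follows from Lemma 2.1(c), which gives $\|p(\mu)-P(x)\mathbf 1\|\le2$. □

## 4. The squared smoothing Newton method.

This section is deterministic. We assume only that $A$ has full row rank and that both problems in (1.1) are strictly feasible.

For a positive diagonal matrix $D$, consider (1.2) for the rescaled data $(AD,b,Dc)$. Let $P_D$ be the orthogonal projector onto $\ker AD$, and let $R_D:=I-2P_D$. The matrix $R_D$ is symmetric and orthogonal. Eliminating $y$ gives the equation

$$G_D(\varepsilon,w):=\Phi(\varepsilon,w)+R_Dw-2(AD)^\dagger b-2P_DDc=0,\tag{4.1}$$

where $\dagger$ denotes the Moore–Penrose inverse. For $\varepsilon=2\sqrt\mu$, its solution is $w^*=D^{-1}x(\mu)-Ds(\mu)$. Write

$$\lambda(\mu):=\tfrac12\log\big(x(\mu)/s(\mu)\big),$$

and let $\log D$ be the vector with entries $\log D_{jj}$. Then

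$$w^*=\varepsilon\sinh\big(\lambda(\mu)-\log D\big),\qquad\frac{d\lambda}{d\log\mu}=p(\mu)-\tfrac12\mathbf 1 .\tag{4.2}$$

The Jacobian of (4.1) with respect to $w$ is $\Omega+R_D$, where $\Omega:=\operatorname{diag}(w/\Phi(\varepsilon,w))$. Since $y$ enters (1.2) linearly, Newton's method produces the same $w$ for (4.1) as for the rescaled system (1.2). Thus one step requires one positive definite system of order $m$, with matrix

$$AD(I+\Omega)(I-\Omega)^{-1}DA^T .$$

This is the same kind of system as in an interior-point iteration. The same is true, with $\Omega=0$, if the Jacobian is frozen at $w=0$.

Let $[\,\cdot\,]_M$ denote the projection onto the box $[-M,M]^n$.

**LEMMA 4.1.** *Let $\varepsilon>0$ and $G_D(\varepsilon,w^*)=0$. Suppose that $\|w\|_\infty,\|w^*\|_\infty\le M$.*

(a) *The point $w^+:=[\,w-R_DG_D(\varepsilon,w)\,]_M$ satisfies*
$$\|w^+-w^*\|\le(1+\varepsilon^2/M^2)^{-1/2}\|w-w^*\| .$$

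(b) *If $M=\varepsilon/4$, then $w^+:=[\,w-(\Omega+R_D)^{-1}G_D(\varepsilon,w)\,]_M$ satisfies*
$$\|w^+-w^*\|\le\tfrac13\|w-w^*\| .$$

*Proof.* We have $G_D(\varepsilon,w)=(\bar\Omega+R_D)(w-w^*)$, where $\bar\Omega$ is the diagonal matrix of divided differences of $\Phi(\varepsilon,\cdot)$ between $w$ and $w^*$. The projection is nonexpansive and fixes $w^*$, so it suffices to estimate the error before projecting.

In (a) this error is $-R_D\bar\Omega(w-w^*)$, and $\|\bar\Omega\|\le M/(M^2+\varepsilon^2)^{1/2}$.

In (b) it is $(\Omega+R_D)^{-1}(\Omega-\bar\Omega)(w-w^*)$. Since $\|\Omega\|\le1/4$, the inverse has norm at most $4/3$. The second derivative of $\Phi(\varepsilon,\cdot)$ is at most $1/\varepsilon$, so $\|\Omega-\bar\Omega\|\le\|w-w^*\|_\infty/(2\varepsilon)\le1/4$. □

**ALGORITHM 4.2.**

**Step 0.** Set $L:=4$.

**Step 1.** Set $\mu:=1/L$, $\varepsilon:=2\sqrt\mu$, $D:=I$ and $w:=0$. Apply the step of Lemma 4.1(a), with $M=L$, exactly $\lceil L^3\log(5\sqrt n\,L^{3/2})\rceil$ times. Then update

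$$D:=D\operatorname{diag}\big((\Phi(\varepsilon,w)+w)/\varepsilon\big).\tag{4.3}$$

**Step 2.** While $\mu>e^{-L}$, do the following. Replace $\mu$ by $\max\{e^{-1/L^2}\mu,\ e^{-L}\}$, and set $\varepsilon:=2\sqrt\mu$ and $w:=0$. Apply the Newton step of Lemma 4.1(b) exactly $\lceil\log n\rceil+1$ times. Then update $D$ by (4.3).

**Step 3.** Let $B:=\{j:D_{jj}>1\}$. If $B$ is a primal and dual feasible basis, return its basic solution and stop. Otherwise double $L$ and go to Step 1.

We call one execution of Steps 1–3 a *pass*. Every step is well defined, because $\|\Omega\|<1$. Any returned solution is optimal.

**THEOREM 4.3.** *The pass with parameter $L$ solves $O(L^3\log(nL))$ linear systems of order $m$. It returns an optimal solution if the following conditions hold:*

(i) $\|x(1/L)-s(1/L)\|_\infty\le L$;

(ii) $\|p(\mu)\|_\infty\le L^2/20$ *for all* $\mu\in[e^{-L},1/L]$;

(iii) *some optimal basis has a basic solution with $x_j^*+s_j^*\ge3ne^{-L/2}$ for all $j$.*

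*Proof.* The loop in Step 2 runs at most $L^3$ times, and Step 3 needs two systems. This gives the count.

We claim that after every update (4.3),

$$\|\log D-\lambda(\mu)\|_\infty\le1/10 .\tag{4.4}$$

The update adds $\operatorname{arcsinh}(w/\varepsilon)$ to $\log D$. By (4.2), it is enough to show that $\|w-w^*\|\le\varepsilon/10$ just before the update.

In Step 1, condition (i) places $w^*$ in the box, and the initial error is at most $\sqrt nL$. By Lemma 4.1(a), each step multiplies the error by at most $(1+4/L^3)^{-1/2}\le e^{-1/L^3}$. The final error is at most $1/(5\sqrt L)=\varepsilon/10$.

In Step 2, condition (ii) and (4.2) show that one reduction of $\mu$ changes each coordinate of $\lambda(\mu)$ by at most $1/20+1/(2L^2)\le1/10$. If (4.4) held before the reduction, then afterwards

$$\|w^*\|_\infty\le\varepsilon\sinh(1/5)\le\varepsilon/4 .$$

Lemma 4.1(b) applies, and reduces the error from at most $\sqrt n\,\varepsilon/4$ to less than $\varepsilon/10$. This proves (4.4).

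At the end of Step 2 we have $\mu=e^{-L}$. By Lemma 2.1(a), $x(\mu)^Ts^*+x^{*T}s(\mu)=n\mu$. If $j$ is in the basis of (iii), then $s_j(\mu)\le n\mu/x_j^*\le\sqrt\mu/3$. Hence $\lambda_j(\mu)\ge\log3$. In the same way, $\lambda_j(\mu)\le-\log3$ for the other indices. By (4.4), Step 3 selects that basis. □

## 5. Application to random linear programs.

It remains to verify condition (iii) of Theorem 4.3.

**LEMMA 5.1.** *Assume (1.3) and (1.4), and let $0<\tau<1$. With probability at least $1-n^2\tau$, some optimal basis has a basic solution with $x_j^*+s_j^*\ge\tau\theta$ for all $j$.*

*Proof.* Fix $B$ with $|B|=m$, let $N$ be its complement, and condition on $A_B$. This matrix is almost surely nonsingular. The basic solution is

$$x_B=x_B^0+A_B^{-1}A_Nx_N^0,\qquad s_N=s_N^0-(A_B^{-1}A_N)^Ts_B^0 .$$

Let $\mathcal K$ be the set of matrices $A_N$ for which both vectors are nonnegative. If $A_N\in(1-\tau)\mathcal K$, then $x_B\ge\tau x_B^0$ and $s_N\ge\tau s_N^0$. The Gaussian density decreases along rays, so

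$$\Pr\{A_N\in(1-\tau)\mathcal K\}\ge(1-\tau)^{md}\Pr\{A_N\in\mathcal K\}.$$

Average over $A_B$ and sum over $B$. The events on the left are disjoint, because a basis with $x_B>0$ and $s_N>0$ is the only optimal one. The probabilities on the right add up to at least one, because an optimal basis exists almost surely. Finally, $(1-\tau)^{md}\ge1-n^2\tau$. □

**THEOREM 5.2.** *Assume (1.3) and (1.4), and run Algorithm 4.2 in exact arithmetic. Almost surely it stops with the optimal solution of (1.1). The total number $T$ of linear systems that it solves satisfies*

$$\mathbb E\,T\le C\log^4n,$$

*where $C$ depends only on $\theta$. Moreover, for every $\kappa>0$ there is $C'=C'(\theta,\kappa)$ such that $\Pr\{T>C'\log^4n\}\le n^{-\kappa}$.*

*Proof.* Let $C_2=C_2(\theta)$ be sufficiently large. For $L\ge C_2\log n$, Lemma 5.1 shows that condition (iii) of Theorem 4.3 fails with probability at most $3n^3e^{-L/2}/\theta$.

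If $C_2\log n\le L\le\sqrt n$, then Theorem 3.5 gives (i) and (ii) except with probability $e^{-L}$. If $L\ge C_2n$, then (i) and (ii) always hold, by (2.2) and Lemma 2.1(b). In both ranges, the pass with parameter $L$ fails with probability at most $e^{-L/3}$.

The second range shows that the algorithm stops almost surely, and Lemma 5.1 shows that the solution is almost surely unique. The second range also proves both bounds when $n$ is below a constant, so we assume that $n$ is large.

The passes with $L\le2C_2\log n$ together solve $O(\log^4n)$ systems. A later pass is executed only if all earlier ones have failed. The passes that follow a failure in one of the two ranges contribute at most

$$\sum_LCL^3\log(nL)\,e^{-L/3}\le C$$

to the expectation, where the sum is over powers of two with $L\ge C_2\log n$.

The remaining passes have $\sqrt n<L\le2C_2n$. Together they solve $O(n^3\log n)$ systems. They are reached only if a pass with $\sqrt n/2<L\le\sqrt n$ has failed, and this has probability at most $e^{-\sqrt n/6}$. The bound on $\mathbb E\,T$ follows.

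For the last assertion, consider the first pass with $L\ge\max\{C_2,3\kappa\}\log n$. It fails with probability at most $n^{-\kappa}$, and the passes up to and including it solve at most $C'\log^4n$ systems. □

A linear system of order at most $n$ can be solved with polynomially many processors in arithmetic depth $O(\log^2n)$ [8]. Hence, in real arithmetic with square roots and comparisons, the programs (1.3), (1.4) are solved exactly in expected parallel time $O(\log^6n)$.

## 6. Conclusions.

We have shown that a squared smoothing Newton method solves Todd's random linear programs with an expected $O(\log^4n)$ linear solves, provided that $m$ and $n-m$ are proportional to $n$ and the generating pair is uniformly positive and bounded. The dependence of the central path on the constraint matrix is handled by Proposition 2.4. Up to a controlled loss in probability, conditioning on one point of the path imposes only two conditions on the null space of $A$, and their effect is estimated in §3.

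The exponent 4 has not been optimized. Our proof does not cover non-Gaussian or sparse matrices, the case $m=o(n)$, or the method of [20] without rescaling and clipping. It would be of interest to settle these cases, and to extend Theorem 3.5 to block-diagonal semidefinite programs with arbitrary block sizes.
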